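\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp space lower bounds for linear prediction\\ in the multi-pass streaming model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Kur and Shamir proved that a one-pass algorithm needs $\Omega(d^2)$ bits to find an approximate null vector of $d-1$ Gaussian vectors in $\R^d$, if the allowed error is a small enough constant. We extend this theorem to every number of passes $p$, and determine the exact error $\lambda_p$ at which quadratic memory becomes necessary. Any constant error above $\lambda_p$ is attainable with $O(d\log d)$ bits, and any constant error below it requires $\Omega(d^2)$ bits. We have $\lambda_1=2-\sqrt3$ and $\lambda_p\sim\pi^2/(16p^2)$. The method also gives lower bounds for polynomially many passes and for linear separators. It shows that, with subquadratic memory, solving a linear system of condition number $\kappa$ to accuracy $\varepsilon$ takes $\Theta(\kappa\log(1/\varepsilon))$ passes.
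\end{abstract}

\section{Introduction}

A linear prediction problem in $d$ dimensions is usually solved in one of two ways. A direct method stores a $d\times d$ matrix and reads the data once. An iterative method stores a few vectors and reads the data many times. \citet{DKS} showed that the benefits of the two cannot be combined: in a single pass, even a crude solution requires $\Omega(d^2)$ bits. They asked whether their results extend beyond a single pass. Their theorems leave open, for example, whether two passes and $d^{1.1}$ bits suffice for any constant accuracy.

We answer this question for their three problems. All our lower bounds apply to arbitrary randomized algorithms.
\begin{itemize}
\item \textbf{Linear Separators:} To classify $99\%$ of a dataset of $\Theta(d)$ points with margin $\Omega(1/(p\sqrt d))$ in $p$ passes, an algorithm needs $\Omega(d^2/(p^5\log 2p))$ bits, for $p$ up to about $d^{1/5}$.
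\item \textbf{Linear Regression:} Fix $\kappa$ and $\varepsilon$. An algorithm with $o(d^2)$ bits needs $\Omega(\kappa\log(1/\varepsilon))$ passes to solve a $d\times d$ system of condition number $\kappa$ with relative residual $\varepsilon$.
\end{itemize}
Our main result concerns the problem that underlies both.
\begin{itemize}
\item \textbf{Approximate Null Vectors:} The stream consists of independent standard Gaussian vectors $g_1,\dots,g_{d-1}\in\R^d$, and the loss of a unit vector $w$ is $\frac1d\sum_i(g_i^\top w)^2$. For each $p$ we identify a number $\lambda_p>0$ such that any constant loss below $\lambda_p$ requires $\Omega(d^2)$ bits in $p$ passes. This holds even for an exponentially small success probability.
\end{itemize}
The last two results are matched by algorithms that store a constant number of vectors.
\begin{itemize}
\item For null vectors, we give a $p$-pass algorithm that attains any constant loss above $\lambda_p$. So the memory requirement jumps from nearly linear to quadratic at $\lambda_p$. In particular, the unspecified small constant in the main theorem of \citet{DKS} can be any number below $2-\sqrt3\approx0.268$, and no number above it.
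\item For regression, Chebyshev iteration on the normal equations uses $O(\kappa\log(1/\varepsilon))$ passes. No subquadratic sketch or preconditioner improves this by more than a constant factor in the worst case.
\end{itemize}

The one-pass proof uses a packing of the Grassmannian, and needs the first message to be independent of the rest of the stream. We instead follow the conditional expectation of the output as the passes proceed. Unless the memory is large, the increments of this martingale cannot shrink without incurring loss, and yet they must vanish at the end. The cheapest way to shrink them costs exactly $\lambda_p$.

All passes read the same dataset in the same order. We do not treat reshuffling between passes, and we do not claim that the exponent in $p^5$ is optimal.

\subsection*{Prior Work}

The closest work is \citet{DKS}, from which we take the three problems, the passage from Gaussian vectors to random subspaces, and the form of the reduction to linear separators. We know of no earlier quadratic lower bound for these problems at constant accuracy that allows a second pass, and of no sharp threshold even for one pass.

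Following the work of \citet{Raz} on parities, \citet{SSV} proved a memory-sample tradeoff for regression over the reals. A recent preprint \citep{OAI} shows that $\Omega(d\log(1/\varepsilon))$ noiseless Gaussian measurements are needed with $O(d^2)$ bits. In those regression results each sample is seen once. \citet{LWZ} extended the learning lower bounds of \citet{BBS} to several passes, for different problems on Boolean data. \citet{CKPSSY} proved almost quadratic bounds for rank and linear programming with $o(\sqrt{\log d})$ passes, by reduction from reachability. The total communication needed for distributed regression is studied by \citet{VWW} and \citet{GLPSWY}.

Iteration lower bounds are known when access to the data is restricted. \citet{AS} bound the number of rounds of distributed optimization under a structural assumption on the iterates, and treat unrestricted protocols with one round. For matrix-vector queries, \citet{BHSW} proved lower bounds for regression and the least eigenvalue, and \citet{DEM} proved the optimal bound $\Omega(\kappa\log(1/\varepsilon))$ for linear systems; see also \citet{Sha}. These do not imply our results. In our model a single pass may compute $d^{0.99}$ matrix-vector products, or nonlinear summaries of similar size.

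Several ideas in our proof have precedents. Making the parties send extra messages until their inputs look random again is the idea of density-restoring partitions \citep{GPW}. A Gaussian version, combined with a martingale analysis, appears in \citet{GSTW}, and \citet{Wang} uses a related decomposition by tail tests. Our potential function is the one from the weak regularity lemma \citep{FK}. In memory-bounded convex optimization, building on \citet{MSSV}, \citet{MNS} show that a short message about a random matrix reveals very accurate null vectors only near a low-dimensional marked subspace, even after a small hint. We also use a marked subspace and hints, but must control constant errors over many rounds of interaction.

\paragraph{Paper organization.} Section~\ref{sec:prel} defines the models. Section~\ref{sec:main} states the results and proves the reduction to regression, and Section~\ref{sec:summary} outlines the other arguments. Appendix~\ref{app:aux} lists the standard facts we use. The remaining proofs are in Appendix~\ref{app:proofs}.

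\section{Preliminaries}\label{sec:prel}

\paragraph{Notations.}
The letters $c,c'$ and $C$ stand for sufficiently small and sufficiently large positive universal constants, which may change between occurrences. A subscript $k$ allows dependence on $k$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}_F$ for the Frobenius norm and inner product, $e_1$ for the first basis vector, and $x_+=\max(x,0)$. Logarithms are natural. A \emph{random projection} of rank $n$ is the orthogonal projection onto a uniformly random $n$-dimensional subspace of $\R^d$.

\paragraph{Multi-pass low memory algorithms.}
\begin{definition}
A \emph{$p$-pass algorithm with memory $s$} reads a stream $p$ times in the same order while keeping a state in $\{0,1\}^s$. Each new state is a function of the old state, the current item, its position and the pass number. The output is a function of the last state.
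\end{definition}

\paragraph{Communication protocols.}
\begin{definition}
In a \emph{$(k,T,s)$-protocol}, each of $k$ parties holds an input. At turn $t=1,\dots,T$, the party $j(t)\in\{1,\dots,k\}$ with $j(t)\equiv t\pmod k$ writes $s$ bits on a public board. These bits are a function of its input and the board. The output is a unit vector determined by the final board.
\end{definition}

\paragraph{Reducing between protocols and algorithms.}
Cut the stream into $k$ consecutive blocks, one per party. The parties can run a $p$-pass algorithm with memory $s$ by writing its state after each block. This gives a $(k,kp,s)$-protocol.

\paragraph{Randomness and measurability.}
Inputs are real, and the functions above are arbitrary measurable functions. In a randomized algorithm or protocol they may all depend on a shared random seed, which is independent of the input and does not count as memory.

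\paragraph{Linear separators and margin.}
A unit vector $w$ classifies $(x,y)\in\R^d\times\{\pm1\}$ correctly if $y\,w^\top x>0$. A dataset has margin at least $\gamma$ if some unit $w$ satisfies $y\,w^\top x\ge\gamma\|x\|$ on all its examples.

\section{Main Results}\label{sec:main}

\subsection{The approximate null vector problem (ANV)}

Let $G$ be a $(d-1)\times d$ matrix of independent standard Gaussians, streamed row by row. For a unit vector $w$, put $\loss(w)=\|Gw\|^2/d$.

\begin{definition}\label{def:lambda}
For an integer $p\ge1$, let $\lambda_p$ be the unique $\lambda\in[0,1]$ for which some continuous $q\colon[0,p]\to(0,1]$ satisfies
\begin{equation}\label{eq:volterra}
\frac1{q(x)}+\int_{(x-1)_+}^xq(y)\,dy=2-\lambda\quad(0\le x\le p),\qquad q(p)=1.
\end{equation}
\end{definition}

Lemma~\ref{lem:lambda} shows that $\lambda_p$ is well defined and positive, and that
\[
\lambda_1=2-\sqrt3,\qquad \lambda_p=(1+o(1))\frac{\pi^2}{16p^2}\quad\text{as }p\to\infty.
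\]

\begin{theorem}\label{thm:sharp}
Fix $p\ge1$ and $\varepsilon>0$. There are $c(p,\varepsilon),C(p,\varepsilon)>0$ such that the following hold for all large $d$.
\begin{enumerate}
\item[(a)] A randomized $p$-pass algorithm that outputs a unit vector of loss at most $\lambda_p-\varepsilon$ with probability at least $e^{-c(p,\varepsilon)d}$ has memory at least $c(p,\varepsilon)d^2$.
\item[(b)] Some deterministic $p$-pass algorithm with memory $C(p,\varepsilon)\,d\log d$ outputs a unit vector of loss at most $\lambda_p+\varepsilon$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{DKS} is part (a) for $p=1$, with a small constant in place of $\lambda_1-\varepsilon$. If we give up the sharp constant, the number of passes may grow polynomially with $d$.

\begin{theorem}\label{thm:poly}
Let $d\ge Cp^5\log^2(2p)$. A randomized $p$-pass algorithm that outputs a unit vector of loss at most $c/p^2$ with probability at least $e^{-cd/p^2}$ has memory at least $cd^2/(p^5\log 2p)$.
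\end{theorem}

For example, fix $0<\delta\le1$. With $d^{2-\delta}$ bits, a small loss $\varepsilon\ge d^{-\delta/3}$ takes $\Omega(\varepsilon^{-1/2})$ passes. With $d\,\mathrm{polylog}(d)$ bits, loss $d^{-2/5}$ takes $d^{1/5}/\mathrm{polylog}(d)$ passes.

Both lower bounds come from the next lemma, which is the core of the paper.

\begin{lemma}\label{lem:main}
For every $k\ge2$ there are $c_k,C_k>0$ with the following property. Let $0<\eta\le c_k$, $0<\rho\le1$, $T\ge1$ and $L=\log(T/(\eta\rho))$, and assume
\begin{equation}\label{eq:budget}
TL(s+dL)\le c_k\eta^4d^2.
\end{equation}
Let $w$ be the output of a deterministic $(k,T,s)$-protocol whose inputs $P_1,\dots,P_k$ are independent random projections, with ranks within $\eta d$ of $d/k$. Let $\Ev$ be a set of inputs of probability at least $e^{-c_k\eta^2d}$. Then there are nonnegative numbers $a_0,\dots,a_T$ and $r_1,\dots,r_{T+k}$ such that
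\begin{equation}\label{eq:sums}
\sum_ta_t^2=1,\qquad
\sum_tr_t^2=\E\Big[\sum_j\|P_jw\|^2\,\Big|\,\Ev\Big],\qquad
\E\big[(e_1^\top w)^2\mid\Ev\big]\le a_0^2+\rho^2,
\end{equation}
and, for $1\le t\le T+k$,
\begin{equation}\label{eq:step}
\sqrt k\,r_t\ge b_t-\sqrt{k-1}\,a_t-C_k\eta\,(a_{t-k}+b_t+a_t)-\rho.
\end{equation}
Here $b_t=(a_{t-k+1}^2+\dots+a_{t-1}^2)^{1/2}$, and $a_t=0$ for $t\notin[0,T]$.
\end{lemma}

For two parties, the lemma has the following consequence.

\begin{lemma}\label{lem:two}
Let $0<\eta\le c$, $T\ge1$ and $L=\eta T+\log(1/\eta)$, and assume $TL(s+dL)\le c\eta^4d^2$. Let $P_1,P_2$ be independent random projections with ranks within $\eta d$ of $d/2$. The output $w$ of any randomized $(2,T,s)$-protocol satisfies
\[
\Pr\Big[\|P_1w\|^2+\|P_2w\|^2\le c\,\eta\,e^{-C\eta T}\big(\eta+(e_1^\top w)^2\big)\Big]\le e^{-c\eta^2d}.
\]
\end{lemma}

The two theorems and Lemma~\ref{lem:two} are proved in Appendix~\ref{app:anv}, and Lemma~\ref{lem:main} in Appendix~\ref{app:main}.

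\subsection{Linear separators (LSP)}

\begin{theorem}\label{thm:lsp}
Let $d\ge Cp^5\log^2(2p)$. There is a distribution over datasets of $\Theta(d)$ labeled unit vectors, each dataset having margin at least $c/(p\sqrt d)$, with the following property. A randomized $p$-pass algorithm whose output classifies $99\%$ of the examples correctly with probability at least $e^{-cd/p^2}$ has memory at least $cd^2/(p^5\log 2p)$.
\end{theorem}

So the quadratic bound of \citet{DKS} at margin $\Omega(d^{-1/2})$ holds for any constant number of passes. The proof is in Appendix~\ref{app:lsp}.

\subsection{Linear regression (LR)}

Here the stream consists of the equations of a $d\times d$ system $Aw=b$, where $\|b\|=1$ and the singular values of $A$ lie in $[1/\kappa,1]$.

\begin{theorem}\label{thm:lr}
Let $\kappa\ge C$, $0<\varepsilon\le c$ and $d\ge C\kappa^5\log^3(\kappa/\varepsilon)$. Suppose that a randomized algorithm makes $p\le c\kappa\log(1/\varepsilon)$ passes and, for every such system, outputs $\hat w$ with $\|A\hat w-b\|\le\varepsilon$ with probability at least $2/3$. Then its memory is at least $cd^2/(\kappa^5\log^2(\kappa/\varepsilon))$.
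\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:two} in dimension $m=\lfloor(d-1)/3\rfloor$, with $\eta=C_1/\kappa$ for a large constant $C_1$. Let $P_1,P_2$ be independent random projections of rank $\lceil(1/2-\eta)m\rceil$, with ranges $V_1,V_2$. Consider the following system in the unknowns $(w,x,y,t)\in\R^{3m+1}$:
\begin{align*}
P_1w+(I-P_1)x&=0, & \eta w+x+y+\sqrt\eta\,te_1&=0,\\
P_2w+(I-P_2)y&=0, & \sqrt\eta\,e_1^\top w&=1.
\end{align*}
Its matrix $A$ has norm at most $C$. To bound its least singular value, define $B\colon V_1\times V_2\times\R\to\R^m$ by $B(x,y,t)=x+y+\sqrt\eta\,te_1$. By Lemma~\ref{lem:cond}, with probability at least $0.9$ we have $\|Bz\|\ge c\eta\|z\|$ for all $z$. Assume that this holds.

Let $\|A(w,x,y,t)\|=r$ and $z=(P_1x,P_2y,t)$. Then $\|(I-P_1)x\|$, $\|(I-P_2)y\|$ and $\|B^\top w\|$ are at most $r$, and hence $\|\eta w+Bz\|\le3r$. The bound on $B^\top w$ shows that the component of $w$ in the range of $B$ has norm at most $Cr/\eta$. The bound on $\eta w+Bz$ shows the same for the orthogonal component. It follows that $\|Bz\|\le Cr$, so $\|z\|\le Cr/\eta$, and altogether $\|(w,x,y,t)\|\le Cr/\eta$. Pad $A$ with an identity block and divide it by a constant. If $C_1$ is large, the result is a $d\times d$ matrix with singular values in $[1/\kappa,1]$.

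The first party streams the equations involving $P_1$, and the second streams the others. With probability at least $0.6$ they obtain, after undoing the scaling, a vector with residual at most $\varepsilon$ in the system above. Its first block satisfies $\sqrt\eta\,e_1^\top w\ge1/2$, and so
\[
\|P_1w\|^2+\|P_2w\|^2\le\varepsilon^2\le4\varepsilon^2\eta\,(e_1^\top w)^2.
\]
The two outer expressions are homogeneous, so the inequality between them also holds for the unit vector $w/\|w\|$, which the parties output.

With $T=2p$, the assumptions on $p$ and $\varepsilon$ make $4\varepsilon^2$ smaller than the factor $ce^{-C\eta T}$ in Lemma~\ref{lem:two}. They also give $L\le C\log(\kappa/\varepsilon)$. If the memory were below the stated bound, the hypothesis of that lemma would hold, and we would get $0.6\le e^{-c\eta^2m}$. This is false by the assumption on $d$.
\end{proof}

The number of passes is optimal. One pass computes $A^\top b$ or a product $A^\top Av$. Chebyshev iteration on the normal equations therefore reaches residual $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ passes while storing $O(1)$ vectors \citep{Gre}. For fixed $\kappa$ and $\varepsilon$, this takes $O(d\log d)$ bits.

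\section{Proof summary}\label{sec:summary}

\paragraph{Proof sketch of Lemma~\ref{lem:main}.}
Let $m_t$ be the conditional expectation of the output given the board after turn $t$, and let $a_t$ be the $L^2$ norm of $m_t-m_{t-1}$. While the party holding $P$ waits for turn $t$, the others move the martingale by a vector $u$ of norm $b_t$. They do so without access to $P$, so we expect $u^\top Pu\approx\|u\|^2/k$. In that case, a vector orthogonal to $u$ needs norm about $b_t/\sqrt{k-1}$ to cancel $Pu$. If the party makes a shorter step, an error remains. Errors from different turns are orthogonal, so later turns cannot repair it. This is \eqref{eq:step}.

The difficulty is that the board already carries information about $P$, so $u$ need not be a typical direction. We therefore let each party repeatedly announce directions in which its projection is atypical and which the others could plausibly guess. Each announcement shrinks an upper bound on the measure of its possible inputs by a factor $e^{-h}$, where $h\approx\eta^2d$, yet has only $e^{h/2}$ possible values. So there are few announcements, and they span a low-dimensional subspace $S$. A referee then reveals the projection of the output on $S$, after which the martingale hardly moves inside $S$. The referee's hints make the inputs dependent, but they are short enough for a union bound over all their values.

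\paragraph{Reducing Theorem~\ref{thm:sharp}(a) from Lemma~\ref{lem:main}.}
For large $k$, each block of $G/\sqrt d$ has nearly orthonormal rows. The loss is then at least about $\sum_t(b_t/\sqrt k-a_t)_+^2$. The function $q$ of Definition~\ref{def:lambda} is a dual certificate showing that this sum is at least $\lambda_p-1/k$.

\paragraph{The matching algorithm.}
The same function gives the step sizes. At each block, the algorithm takes a damped step in the style of Kaczmarz's method, but only against the change in its iterate since it last saw that block. Its increments are then asymptotically orthogonal, and the loss can be computed exactly in the limit.

\begin{thebibliography}{99}\small
\bibitem[Arjevani and Shamir(2015)]{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Braverman et~al.(2020)]{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
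\bibitem[Brown et~al.(2022)]{BBS} G.~Brown, M.~Bun and A.~Smith. Strong memory lower bounds for learning natural models. \emph{COLT}, 2022.
\bibitem[Chen et~al.(2021)]{CKPSSY} L.~Chen, G.~Kol, D.~Paramonov, R.~Saxena, Z.~Song and H.~Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. \emph{STOC}, 2021.
\bibitem[Collins and \'Sniady(2006)]{CS} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
\bibitem[Dagan et~al.(2019)]{DKS} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019. arXiv:1902.03498.
\bibitem[Dasgupta and Gupta(2003)]{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms} 22, 2003.
\bibitem[Derezi\'nski et~al.(2026)]{DEM} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
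\bibitem[Frieze and Kannan(1999)]{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem[Ghadiri et~al.(2024)]{GLPSWY} M.~Ghadiri, Y.~T.~Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
\bibitem[Girish et~al.(2023)]{GSTW} U.~Girish, M.~Sinha, A.~Tal and K.~Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.
\bibitem[G\"o\"os et~al.(2017)]{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem[Greenbaum(1997)]{Gre} A.~Greenbaum. \emph{Iterative Methods for Solving Linear Systems}. SIAM, 1997.
\bibitem[Hiai and Petz(2000)]{HP} F.~Hiai and D.~Petz. \emph{The Semicircle Law, Free Random Variables and Entropy}. AMS, 2000.
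\bibitem[Li et~al.(2025)]{LWZ} Q.~Li, S.~Wang and J.~Zhang. Multi-pass memory lower bounds for learning problems. \emph{COLT}, 2025.
\bibitem[Marsden et~al.(2022)]{MSSV} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem[Meckes(2019)]{Mec} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[Menart et~al.(2026)]{MNS} M.~Menart, A.~Nikolov and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Nica and Speicher(2006)]{NS} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem[OpenAI(2026)]{OAI} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
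\bibitem[Raz(2016)]{Raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem[Shalev-Shwartz and Ben-David(2014)]{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem[Shamir(2026)]{Sha} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem[Sharan et~al.(2019)]{SSV} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem[Vempala et~al.(2020)]{VWW} S.~Vempala, R.~Wang and D.~Woodruff. The communication complexity of optimization. \emph{SODA}, 2020.
\bibitem[Vershynin(2010)]{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\bibitem[Wang(2026)]{Wang} C.~Wang. Tight bounds on the randomized communication complexity of Vector-in-Subspace. arXiv:2610.30052, 2026.
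\end{thebibliography}

\appendix

\section{Auxiliary mathematical results}\label{app:aux}

\subsection{The Grassmannian}

\begin{lemma}\label{lem:proj}
There is a universal $C_0\ge1$ such that a random projection $P$ of rank $\beta d$ satisfies
\[
\E\exp\ip{P-\beta I}{M}_F\le\exp\big(C_0\|M\|_F^2/d\big)\qquad\text{for all }M\in\R^{d\times d}.
\]
Also, $\|Pe_1\|^2\ge\beta/2$ with probability at least $1-e^{-c\beta d}$.
\end{lemma}

For the first claim, write $P=OP_0O^\top$ with $P_0$ fixed and $O$ uniform in $SO(d)$. The exponent has mean zero and is $2\|M\|_F$-Lipschitz in $O$ for the Frobenius norm. A $1$-Lipschitz function on $SO(d)$ is subgaussian with variance proxy $O(1/d)$ \citep[Chapter~5]{Mec}. The second claim is in \citet{DG}.

\subsection{Random matrix theory}

\begin{lemma}\label{lem:sing}
Let $G$ be an $n\times d$ standard Gaussian matrix with $n\le d$. With probability at least $1-2e^{-t^2/2}$, its $n$ singular values lie within $\sqrt n+t$ of $\sqrt d$. If $n\le d-2$, then $\E\tr(GG^\top)^{-1}=n/(d-n-1)$.
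\end{lemma}

The first claim is in \citet{Ver}. The second is the formula for the mean of an inverse Wishart matrix.

Call a word $\alpha=(j_l,\dots,j_1)$ over $\{1,\dots,k\}$ \emph{reduced} if adjacent letters differ, and write $|\alpha|=l$. The \emph{parent} of a nonempty word is obtained by deleting its leading letter $j_l$.

\begin{lemma}\label{lem:free}
Let $G_1,\dots,G_k$ be independent standard Gaussian matrices of sizes $n_j\times d$, where $n_j/d\to1/k$. Put $W_j=G_j^\top G_j/d-I/k$ and $x_\alpha=W_{j_l}\cdots W_{j_1}e_1$. For fixed reduced words $\alpha,\alpha'$, the following limits hold in probability.
\begin{enumerate}
\item[(i)] $x_\alpha^\top x_{\alpha'}$ tends to $k^{-|\alpha|}$ if $\alpha=\alpha'$, and to $0$ otherwise.
\item[(ii)] $x_\alpha^\top(\sum_jW_j)x_{\alpha'}$ tends to $k^{-\max(|\alpha|,|\alpha'|)}$ if the words are equal and nonempty, or if one is the parent of the other. Otherwise it tends to $0$.
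\end{enumerate}
\end{lemma}

\begin{proof}
Independent Wishart matrices are asymptotically free \citep{HP,CS}. That is, for each noncommutative polynomial $f$, $\frac1d\tr f(W_1,\dots,W_k)$ tends in probability to $\tau(f(Y_1,\dots,Y_k))$, where the $Y_j$ are free centered Marchenko--Pastur variables under a trace $\tau$. They satisfy $\tau(Y_j)=0$ and $\tau(Y_j^2)=\tau(Y_j^3)=1/k$. The joint law of the $W_j$ is invariant under orthogonal conjugation, and their norms are bounded with high probability. So $e_1^\top f(W_1,\dots,W_k)e_1$ has the same limit.

By freeness, two alternating products of centered elements are orthogonal unless their index sequences agree. In that case their inner product is the product of the inner products of the factors \citep[Lecture~5]{NS}. This gives (i). For (ii), multiplying a reduced word by $Y_j$ gives another reduced word, unless its leading letter is $j$. In that case use $Y_j^2=1/k+Y_j+Y_j'$, where $Y_j'$ is centered and orthogonal to $Y_j$.
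\end{proof}

\subsection{Nets and sampling on the sphere}

For $0<\omega\le1$, the unit ball of $\R^l$ has an $\omega$-net of at most $(3/\omega)^l$ points, by the usual volume argument.

\begin{lemma}\label{lem:spread}
For $M\ge Cn$ there are unit vectors $x_1,\dots,x_M\in\R^n$ such that, for every $v\in\R^n$, at least $M/10$ of them satisfy $|v^\top x_i|\ge\|v\|/(2\sqrt n)$.
\end{lemma}

\begin{proof}
For a unit $v$ and a uniform unit $x$, we have $\E(v^\top x)^2=1/n$ and $\E(v^\top x)^4\le3/n^2$. By the Paley--Zygmund inequality, $x$ has the required property with probability at least $3/16$. Unions of two halfspaces have VC dimension $O(n)$, so the claim follows from uniform convergence \citep{SB}.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Approximate null vector problem}\label{app:anv}

The following properties of the threshold are proved in Appendix~\ref{app:lambda}.

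\begin{lemma}\label{lem:lambda}
Definition~\ref{def:lambda} determines a unique $\lambda_p$, and $0<\lambda_p<1$. The corresponding function $q$ is nondecreasing, with values in $[1/2,1]$. Moreover, $\lambda_1=2-\sqrt3$ and $p=\pi/(4\sqrt{\lambda_p})+O(\log(2/\lambda_p))$.
\end{lemma}

Extend $q$ by zero to negative arguments. Given $k\ge2$, put $T=kp$ and $q_t=q(p-t/k)$. Thus $q_0=1$, and $q_t=0$ for $t>T$. Since $q$ is nondecreasing with values in $[0,1]$, the sum $\frac1k\sum_{l=1}^{k-1}q(x-l/k)$ lies between $\int_{x-1}^xq-1/k$ and $\int_{x-1}^xq$. So \eqref{eq:volterra} gives
\begin{equation}\label{eq:gamma}
\Gamma_i:=2-\frac1{q_i}-\frac1k\sum_{t=i+1}^{i+k-1}q_t\ \in\ \Big[\lambda_p,\ \lambda_p+\frac1k\Big]\qquad(0\le i\le T).
\end{equation}

Cut $G$ into consecutive blocks $G_1,\dots,G_k$ whose sizes differ by at most one, and let $P_j$ project onto the row space of $G_j$. The $P_j$ are independent random projections. A party holding $P_j$ can sample $G_j$ from its conditional law, so a $p$-pass algorithm gives a randomized $(k,kp,s)$-protocol on these inputs. For every unit vector $w$,
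\begin{equation}\label{eq:transfer}
\loss(w)\ge\frac{\min_j\sigma_{\min}(G_j)^2}{d}\sum_j\|P_jw\|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Choose $k>9$ such that $(1-3/\sqrt k)^2(\lambda_p-2/k)>\lambda_p-\varepsilon$. Let $\eta=\rho$ be small enough in terms of $k$ and $p$. Then \eqref{eq:budget} holds if $s\le c(p,\varepsilon)d^2$ and $d$ is large. Fix the randomness of the protocol, and let $\Ev$ be the event that $\sum_j\|P_jw\|^2\le\lambda_p-2/k$. We claim that $\Pr[\Ev]<e^{-c_k\eta^2d}$.

If not, Lemma~\ref{lem:main} applies. Since $a_t,b_t\le1$ and $r_t\ge0$, \eqref{eq:step} gives $r_t^2\ge(b_t/\sqrt k-a_t)_+^2-O_k(\eta)$. For $x,y\ge0$ and $0<\theta\le1$,
\[
(x-y)_+^2\ge(1-\theta)x^2-(1/\theta-1)y^2.
\]
Indeed, the right side is nonpositive when $x<y$, and otherwise the difference of the two sides is $(\theta x-y)^2/\theta$. Apply this with $\theta=q_t$ for $t\le T$, and use $a_t=q_t=0$ for $t>T$. Since $q_0=1$, we get
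\[
\sum_{t=1}^{T+k}\Big(\frac{b_t}{\sqrt k}-a_t\Big)_+^2
\ge\sum_{t=1}^{T+k}(1-q_t)\frac{b_t^2}k-\sum_{t=0}^T\Big(\frac1{q_t}-1\Big)a_t^2
=\sum_{i=0}^T\Big(\Gamma_i-\frac1k\Big)a_i^2\ge\lambda_p-\frac1k.
\]
For small $\eta$ this gives $\sum_tr_t^2>\lambda_p-2/k$, which contradicts \eqref{eq:sums} and the definition of $\Ev$. The claim follows.

By Lemma~\ref{lem:sing}, all the $\sigma_{\min}(G_j)$ are at least $(1-3/\sqrt k)\sqrt d$, except with probability $2ke^{-d/(2k)}$. By \eqref{eq:transfer}, the algorithm succeeds with probability at most $e^{-c_k\eta^2d}+2ke^{-d/(2k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Take an integer $k\ge\max(2,2/\varepsilon)$, and let $W_j$ be as in Lemma~\ref{lem:free}. The algorithm computes
\[
\Delta_0=e_1,\qquad\Delta_t=-q_tW_{j(t)}(\Delta_{t-k+1}+\dots+\Delta_{t-1})\quad(1\le t\le T),
\]
where $\Delta_t=0$ for $t<0$. It outputs $v/\|v\|$, where $v=\sum_{t=0}^T\Delta_t$.

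Each $\Delta_t$ is accumulated row by row while reading block $j(t)$. So $p$ passes and $O(k)$ stored vectors suffice. With probability $1-o(1)$ we have $\|G\|\le3\sqrt d$. On this event all partial sums have norm $O_{k,p}(1)$, and each block amplifies earlier errors by a factor $O_k(1)$. Rounding to multiples of $d^{-3}$ after each row then changes $v$ by $o(1)$. Hence $O_{k,p}(d\log d)$ bits suffice, with an arbitrary output in case of overflow.

Unrolling the recursion writes $\Delta_t$ as a sum over sequences $0=t_0<t_1<\dots<t_l=t$ with gaps in $\{1,\dots,k-1\}$. Such a sequence contributes $\gamma_\alpha x_\alpha$, where $\alpha=(j(t_l),\dots,j(t_1))$ and $\gamma_\alpha=\prod_{i=1}^l(-q_{t_i})$. The word $\alpha$ is reduced. It determines the sequence, because it determines each gap modulo $k$. By Lemma~\ref{lem:free}(i), the $\Delta_t$ are therefore asymptotically orthogonal, and the limits $a_t^2$ of $\|\Delta_t\|^2$ satisfy
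\begin{equation}\label{eq:alg}
a_0=1,\qquad a_t^2=\frac{q_t^2}k\,(a_{t-k+1}^2+\dots+a_{t-1}^2)\quad(1\le t\le T).
\end{equation}

If $\alpha$ occurs in $\Delta_t$ with $t\ge1$, its parent occurs in $v$ with coefficient $-\gamma_\alpha/q_t$. Since $G^\top G/d=I+\sum_jW_j$, Lemma~\ref{lem:free} shows that, in probability,
\[
\frac{\|Gv\|^2}d\to\sum_{t=0}^Ta_t^2+\sum_{t=1}^T\Big(1-\frac2{q_t}\Big)a_t^2
=\sum_{t=0}^T\Big(2-\frac1{q_t}\Big)a_t^2-\sum_{t=1}^T\frac{a_t^2}{q_t}
=\sum_{i=0}^T\Gamma_ia_i^2.
\]
The last equality substitutes \eqref{eq:alg} into the second sum. Also $\|v\|^2\to\sum_ia_i^2\ge1$. By \eqref{eq:gamma}, the loss converges in probability to a number that is at most $\lambda_p+1/k<\lambda_p+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $c_2,C_2$ be the constants of Lemma~\ref{lem:main} for $k=2$. Put
\[
g=1+(7C_2+1)\eta,\qquad\rho=\frac{\sqrt\eta\;g^{-(T+2)}}{4(T+2)}.
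\]
We may assume $g\le2$, $C_2\eta\le1/8$ and $\eta\le1/2$. Since $\log T\le\eta T+\log(1/\eta)$, we have $\log(T/(\eta\rho))\le CL$, so \eqref{eq:budget} holds. Fix the randomness, and let $\Ev$ be the event in the statement. Suppose that $\Pr[\Ev]\ge e^{-c_2\eta^2d}$. Lemma~\ref{lem:main} gives
\[
\sqrt2\,r_t+\rho\ge a_{t-1}-a_t-C_2\eta(a_{t-2}+a_{t-1}+a_t)\qquad(1\le t\le T+2).
\]

Let $H=\sum_{t=1}^{T+2}g^t(\sqrt2\,r_t+\rho)$. Fix $0\le i\le T$, multiply the inequality by $g^t$, and sum over $t>i$. For $i<l\le T$, the coefficient of $a_l$ is $g^l(g-1-C_2\eta(1+g+g^2))\ge\eta$. Therefore
\[
H\ge g^{i+1}\Big(\frac58a_i-\frac18a_{i-1}\Big)+\eta\sum_{l>i}a_l.
\]
Choosing $i$ to maximize $a_i$ gives $H\ge\frac12\max_la_l$. Choosing $i=0$ gives $H\ge\eta\sum_la_l$. Multiplying these and using $\sum_la_l^2=1$ gives $H^2\ge\eta/2$. By \eqref{eq:sums},
\[
\eta+\E[(e_1^\top w)^2\mid\Ev]\le2\eta+a_0^2\le8H^2.
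\]
On the other hand, $\rho\sum_tg^t\le\sqrt\eta/4\le H/2$. So the Cauchy--Schwarz inequality gives
\[
\frac{H^2}4\le2\sum_tg^{2t}\sum_tr_t^2\le\frac C\eta\,e^{C\eta T}\,\E\big[\|P_1w\|^2+\|P_2w\|^2\mid\Ev\big].
\]
If the constant $c$ in the definition of $\Ev$ is small enough, the last two displays contradict that definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply Lemma~\ref{lem:two} with $T=2p$ and $\eta=c_0/p$, for a small constant $c_0$. Then $L=O(\log2p)$, so the hypothesis holds if the memory is below the stated bound. Thus $\|P_1w\|^2+\|P_2w\|^2>c'/p^2$, except with probability $e^{-c'd/p^2}$. By Lemma~\ref{lem:sing}, both $\sigma_{\min}(G_j)$ exceed $\sqrt d/6$, except with probability $4e^{-d/200}$. The theorem follows from \eqref{eq:transfer}.
\end{proof}

\subsection{Linear separators (Theorem~\ref{thm:lsp})}\label{app:lsp}

Let $T=2p$ and $\eta=c_0/p$ as in the last proof, and let $\theta=c_1\sqrt\eta$ for a small constant $c_1$. The parties hold independent random projections $P_1,P_2$ of rank $n=\lceil(1/2-\eta)d\rceil$. Take $M=\lceil Cd\rceil$ vectors from Lemma~\ref{lem:spread}. Party $j$ maps them isometrically into the range of $P_j$. As in \citet{DKS}, it turns each resulting vector $x$ into the two examples
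\[
(x+y\theta e_1/\sqrt d,\ y),\qquad y=\pm1.
\]
These vectors have norms in $[1/2,2]$, and we normalize them. There are $4M$ examples in total.

Let $f$ be the projection of $e_1$ onto $\ker P_1\cap\ker P_2$. This is a uniformly random subspace of dimension at least $\eta d$. By Lemma~\ref{lem:proj}, $\|f\|^2\ge\eta/2$ with probability at least $1/2$. The hard distribution is that of the dataset conditioned on this event. The vector $f/\|f\|$ then has margin at least $\theta\|f\|/(2\sqrt d)\ge c/(p\sqrt d)$.

Suppose that $w$ misclassifies at most $1\%$ of the examples, that is, at most $0.04M$ of them. By Lemma~\ref{lem:spread}, party $j$ has a vector $x$ with $|w^\top x|\ge\|P_jw\|/(2\sqrt d)$ whose two examples are both classified correctly. The latter means that $|w^\top x|<\theta e_1^\top w/\sqrt d$. Hence
\[
\|P_1w\|^2+\|P_2w\|^2\le8c_1^2\,\eta\,(e_1^\top w)^2.
\]
If $c_1$ is small and the memory is below the stated bound, Lemma~\ref{lem:two} shows that this has probability at most $e^{-c'd/p^2}$ before the conditioning. After the conditioning, its probability is at most $2e^{-c'd/p^2}<e^{-cd/p^2}$. \qed

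\subsection{Proofs of the mathematical statements}

\subsubsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

Let $\mu_j$ be the law of $P_j$, let $\mu$ be the product of these laws, and let $\nu=\mu(\cdot\mid\Ev)$. Write $\beta_jd$ for the rank of $P_j$, and put
\[
X_j=P_j-\beta_jI,\qquad\omega=\eta\rho,\qquad h=\frac{\eta^2d}{4C_0},\qquad\delta=e^{-h/4}.
\]
We have $L\ge1$, and \eqref{eq:budget} implies $TL^2\le c_k\eta^4d$. So $T\le d$, $\eta^{-2}\le\sqrt d$ and $h\ge L\sqrt d/(4C_0\sqrt{c_k})$. By taking $c_k$ small, we may therefore assume that
\begin{equation}\label{eq:hlarge}
h\ge C\,(L+\log(kd))
\end{equation}
for as large a universal constant $C$ as we wish.

\paragraph{Step 1: an extended protocol.}
We add entries to the board, leaving the original messages and the output unchanged. At every moment the board determines three things:
\begin{itemize}
\item matrices $D_1,\dots,D_k$, initially zero;
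\item a subspace $S$, initially the span of $e_1$;
\item for each $j$, the set $\Omega_j$ of values of $P_j$ for which the rules of party $j$, applied to the preceding contents of the board, reproduce each entry it has written.
\end{itemize}
We use two operations.

A \emph{split} by party $j$ is defined as follows. Choose pairs of unit vectors $(x_1,y_1),(x_2,y_2),\dots$ one at a time, so that each set
\[
\Omega^{(i)}=\Big\{P_j\in\Omega_j\setminus\bigcup_{1\le l<i}\Omega^{(l)}\ :\ x_i^\top(X_j-D_j)y_i>\eta\Big\}
\]
has measure at least $\delta\mu_j(\Omega_j)$. Stop when no such pair exists. If $\mu_j(\Omega_j)=0$, choose no pairs. There are at most $1/\delta$ pairs, and the choice depends only on the board. The remainder $\Omega^{(0)}=\Omega_j\setminus\bigcup_{i\ge1}\Omega^{(i)}$ satisfies, for all unit vectors $x,y$,
\begin{equation}\label{eq:remainder}
\mu_j\big\{P_j\in\Omega^{(0)}:|x^\top(X_j-D_j)y|>\eta\big\}\le2\delta\,\mu_j(\Omega_j).
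\end{equation}
The party writes the index $i$ for which $P_j\in\Omega^{(i)}$. If $i\ge1$, an \emph{update} occurs: we add $\eta x_iy_i^\top$ to $D_j$, and replace $S$ by the span of $S$ and $y_i$. Thus $D_j$ always vanishes on $S^\perp$.

A \emph{hint} is written by a referee who knows $w$. Let $S'$ be the orthogonal complement, in the current $S$, of the value of $S$ at the previous hint. For the first hint, $S'=S$. The referee writes a point of $S'$ within distance $\omega/\sqrt{T+1}$ of $\Proj_{S'}w$, taken from a net that depends only on the board. The point is encoded by $\dim S'$ symbols from an alphabet of size $R=\lceil3\sqrt{T+1}/\omega\rceil$, in such a way that every string of symbols names some point.

The extended protocol begins with a hint. Let $\F_0$ be the board after this hint, and $\F_t$ the board after turn $t$. Turn $t$, with $j=j(t)$, has four parts.
\begin{enumerate}
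\item Party $j$ writes its original message.
\item It writes a nearest point $\tilde z_t$ to $z_t=\E_\nu[w\mid P_j,\F_{t-1}]$ in a fixed $\omega$-net of the unit ball.
\item It performs splits until it writes the index $0$.
\item The referee writes a hint.
\end{enumerate}
The definition is by induction on $t$. We fix versions of all conditional expectations that take values in the unit ball and vanish on boards of $\nu$-probability zero. The rules then make sense on every board, whether or not its hints are correct.

Each update by party $j$ decreases $\|X_j-D_j\|_F^2$ by $2\eta\,x_i^\top(X_j-D_j)y_i-\eta^2>\eta^2$. Since $\|X_j\|_F^2\le d$, the party makes at most $d/\eta^2$ updates. In particular, there are finitely many boards. After $N_j$ updates, every $P_j\in\Omega_j$ satisfies
\[
2\ip{X_j}{D_j}_F-\|D_j\|_F^2\ge N_j\eta^2.
\]
For any fixed matrix $D$, Lemma~\ref{lem:proj} gives $\E\exp\big(\frac d{4C_0}(2\ip{X_j}D_F-\|D\|_F^2)\big)\le1$. On a given board $D_j$ is fixed, so Markov's inequality yields
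\begin{equation}\label{eq:measure}
\mu_j(\Omega_j)\le e^{-hN_j}.
\end{equation}

For $0\le t\le T$, let $S_t$ be the value of $S$ on $\F_t$, and let $m_t=\E_\nu[w\mid\F_t]$. Note that $m_T=w$ almost surely under $\nu$. For $t>T$, put $\F_t=\F_T$ and $m_t=z_t=m_T$. Put $m_t=0$ and $S_t=\{0\}$ for $t<0$, and $z_t=\tilde z_t=0$ for $t\le0$. Extend $j(t)$ periodically. For $1\le t\le T+k$, define
\[
u_t=m_{t-1}-m_{t-k},\qquad u_t'=u_t-\Proj_{S_{t-k}}u_t,\qquad v_t=m_{t-k}-\tilde z_{t-k}.
\]
These vectors are functions of $\F_{t-1}$, and have norm at most $2$. Call a run \emph{bad} if, for some $1\le t\le T+k$ and some $x\in\{u_t,v_t\}$,
\begin{equation}\label{eq:bad}
|x^\top X_{j(t)}u_t'|>\eta\|x\|\|u_t'\|.
\end{equation}

\paragraph{Step 2: bad runs have $\nu$-probability at most $\omega^2$.}
Put $J=T(s+d\log(3/\omega))$ and $K=\lceil2J/h\rceil+T+2$. Fix a string $\sigma$ of $K+1$ symbols. In the \emph{$\sigma$-run}, the referee ignores $w$ and reads the symbols of its hints from $\sigma$, continuing with a fixed symbol if $\sigma$ runs out. The parties follow the same rules as before. We first analyze a single $\sigma$-run under $\mu$.

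A final board with $N$ updates in total is determined by $T$ messages, $T$ net points and $N+T$ split indices. So there are at most $e^J(1+1/\delta)^{N+T}\le e^{J+h(N+T)/2}$ such boards. By \eqref{eq:measure}, each has probability at most $\prod_j\mu_j(\Omega_j)\le e^{-hN}$. The probability of more than $K$ updates is thus at most
\[
\sum_{N>K}e^{J+hT/2-hN/2}\le e^{J+hT/2-hK/2}\le e^{-h}.
\]

Next, fix $t$ and one of the two choices of $x$. Let $j=j(t)$, and fix all inputs except $P_j$. If $t\le k$, party $j$ has written nothing on $\F_{t-1}$. Then $x$ and $u_t'$ are fixed vectors, and Lemma~\ref{lem:proj} bounds the probability of \eqref{eq:bad} by $2e^{-h}$.

If $t>k$, consider a board that can occur just before a split in turn $t-k$. The values of $P_j$ that lead to this board form exactly its set $\Omega_j$. If $P_j\in\Omega^{(0)}$, party $j$ writes $0$ and then adds nothing more to $\F_{t-1}$. The hints and the other inputs are fixed, so $x$ and $u_t'$ are constant on $\Omega^{(0)}$. Also $D_ju_t'=0$ there, because $u_t'\perp S_{t-k}$. By \eqref{eq:remainder}, the part of $\Omega^{(0)}$ on which \eqref{eq:bad} holds has measure at most $2\delta\mu_j(\Omega_j)$. As we range over all such boards, the sets $\Omega^{(0)}$ cover all values of $P_j$. The sum of the $\mu_j(\Omega_j)$ is the expected number of splits in turn $t-k$, which is at most $d/\eta^2+1$. So \eqref{eq:bad} has probability at most $2\delta(d/\eta^2+1)$.

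Say that the $\sigma$-run \emph{fails} if it is bad or makes more than $K$ updates. By \eqref{eq:hlarge}, it fails with probability at most
\[
e^{-h}+4(T+k)(d/\eta^2+1)e^{-h/4}\le e^{-h/5}.
\]

Now consider the true run. Its hints use one initial symbol and at most one more for each update. If it makes at most $K$ updates, it coincides with some $\sigma$-run. Otherwise, it agrees with some $\sigma$-run up to and including update $K+1$. In both cases, if the true run is bad then some $\sigma$-run fails on the same input.

Since $J\ge Td\ge Th$, we have $K+1\le7J/h$. So \eqref{eq:budget} gives
\[
(K+1)\log R\le\frac{C\,TL(s+dL)}h\le\frac{Cc_k\eta^4d^2}{h}\le\frac h{20}
\]
for small $c_k$. Likewise $\mu(\Ev)\ge e^{-h/20}$. A union bound over $\sigma$ and \eqref{eq:hlarge} now give
\[
\nu(\text{bad})\le\frac{R^{K+1}e^{-h/5}}{\mu(\Ev)}\le e^{-h/10}\le\omega^2.
\]

\paragraph{Step 3: the martingales.}
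From now on we consider only the true run under $\nu$. For random vectors, write $\ip xy_\nu=\E_\nu[x^\top y]$ and $\|x\|_\nu^2=\ip xx_\nu$. Define
\[
a_t=\|m_t-m_{t-1}\|_\nu,\qquad r_t=\|P_{j(t)}(z_t-z_{t-k})\|_\nu.
\]
Martingale increments are orthogonal, so $\sum_ta_t^2=\|w\|_\nu^2=1$. For each $j$, the vectors $P_jz_t$ with $j(t)=j$ and $1\le t\le T+k$ form a martingale with respect to $(P_j,\F_{t-1})$. Its last term is $P_jw$. Hence $\sum_tr_t^2=\sum_j\|P_jw\|_\nu^2$. The first hint determines $e_1^\top w$ to within $\omega$, so $\E_\nu(e_1^\top w)^2\le a_0^2+\omega^2$. This proves \eqref{eq:sums}.

We need two more estimates. For $1\le t\le T$, the vectors $m_{t-1}$ and $\tilde z_t$ are functions of $(P_{j(t)},\F_{t-1})$, and also functions of $\F_t$. Expand $\|w-m_{t-1}\|_\nu^2-\|w-\tilde z_t\|_\nu^2$ by Pythagoras' theorem, once around $z_t$ and once around $m_t$. This gives
\[
\|z_t-m_{t-1}\|_\nu^2-\|z_t-\tilde z_t\|_\nu^2=a_t^2-\|m_t-\tilde z_t\|_\nu^2.
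\]
Since $\|z_t-\tilde z_t\|\le\omega$, it follows that, for $1\le t\le T+k$,
\begin{equation}\label{eq:zeta}
\|z_t-m_{t-1}\|_\nu\le a_t+\omega,\qquad\|v_t\|_\nu\le a_{t-k}+\omega.
\end{equation}
The first bound for $t>T$, and the second for $t\le k$, follow directly from the definitions.

For $t\ge k$, let $Y$ be $\Proj_{S_{t-k}}w$ minus the sum of the hints on $\F_{t-k}$. The errors of different hints are orthogonal, so $\|Y\|\le\omega$. We have $u_t-u_t'=\E_\nu[Y\mid\F_{t-1}]-\E_\nu[Y\mid\F_{t-k}]$, which is an orthogonal projection of $Y$ in $L^2(\nu)$. For $t<k$ we have $u_t=u_t'$. In both cases,
\begin{equation}\label{eq:pinned}
\|u_t-u_t'\|_\nu\le\omega.
\end{equation}

\paragraph{Step 4: proof of \eqref{eq:step}.}
Fix $t$, and drop the subscripts from $u_t,u_t',v_t,b_t,P_{j(t)},X_{j(t)}$ and $\beta_{j(t)}$. Note that $\|u\|_\nu=b$. If $b<\rho$, the right side of \eqref{eq:step} is negative. So assume $b\ge\rho$, that is, $\omega\le\eta b$.

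Let $x\in\{u,v\}$. Bad runs contribute at most $2\nu(\text{bad})^{1/2}\|u'\|_\nu\le2\omega b$ to $|\ip x{Xu'}_\nu|$. The other runs contribute at most $\eta\|x\|_\nu b$. Together with \eqref{eq:pinned} and $\|X\|\le1$, this gives
\begin{equation}\label{eq:typical}
|\ip x{Xu}_\nu|\le\eta\|x\|_\nu b+2\omega b+\omega\|x\|_\nu\le2\eta\,(\|x\|_\nu+b)\,b.
\end{equation}
In particular $|\ip u{Xu}_\nu|\le4\eta b^2$. We have $P^2=\beta I+X$, $X^2=\beta(1-\beta)I+(1-2\beta)X$ and $|\beta-1/k|\le\eta$. For small $c_k$ it follows that
\begin{equation}\label{eq:norms}
\|Pu\|_\nu=\Big(\frac1{\sqrt k}+O_k(\eta)\Big)b>0,\qquad
\|Xu\|_\nu=\Big(\frac{\sqrt{k-1}}k+O_k(\eta)\Big)b.
\end{equation}

Write $z_t-z_{t-k}=u+\zeta+v+\xi$, where $\zeta=z_t-m_{t-1}$ and $\xi=\tilde z_{t-k}-z_{t-k}$. Then $\|\xi\|\le\omega$. We have $\ip\zeta u_\nu=0$, because $\E_\nu[\zeta\mid\F_{t-1}]=0$. We also have $\ip vu_\nu=0$. Indeed, $v=0$ if $t<k$, and otherwise $v$ is a function of $\F_{t-k}$ while $\E_\nu[u\mid\F_{t-k}]=0$. Therefore
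\[
r_t\|Pu\|_\nu\ge\ip{z_t-z_{t-k}}{Pu}_\nu=\|Pu\|_\nu^2+\ip\zeta{Xu}_\nu+\ip v{Xu}_\nu+\ip\xi{Pu}_\nu.
\]
Divide by $\|Pu\|_\nu$, and use \eqref{eq:zeta} and \eqref{eq:typical}:
\[
r_t\ge\|Pu\|_\nu-(a_t+\omega)\frac{\|Xu\|_\nu}{\|Pu\|_\nu}-2\eta\,(a_{t-k}+\omega+b)\frac b{\|Pu\|_\nu}-\omega.
\]
Substituting \eqref{eq:norms} and $\omega\le\eta b$ gives \eqref{eq:step}. \qed

\subsubsection{Proof of Lemma~\ref{lem:lambda}}\label{app:lambda}

\paragraph{Existence and uniqueness.}
The function $\varphi(y)=1/\max(2-y,1)$ is nondecreasing and $1$-Lipschitz. For $\lambda\in[0,1]$, consider the equation
\[
q(x)=\varphi\Big(\lambda+\int_{x-1}^xq\Big)\quad(x\ge0),\qquad q(x)=0\quad(x<0).
\]
Picard iteration from the zero function converges locally uniformly to its unique solution $q_\lambda$. On $[0,\infty)$ this solution is continuous, with values in $[1/2,1]$. Each iterate is nondecreasing in $x$ and in $\lambda$, so the same holds for $q_\lambda$. By Gr\"onwall's inequality, $q_\lambda$ depends continuously on $\lambda$.

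Thus $\psi(\lambda)=\lambda+\int_{p-1}^pq_\lambda$ is continuous and strictly increasing, with $\psi(0)\le1<\psi(1)$. Let $\lambda_p<1$ be the unique solution of $\psi(\lambda)=1$. For this value, the argument of $\varphi$ is at most $1$ on $[0,p]$ and equals $1$ at $p$. So \eqref{eq:volterra} holds. Conversely, any solution of \eqref{eq:volterra} with values in $(0,1]$ equals $q_\lambda$ on $[0,p]$, and has $\psi(\lambda)=1$.

If $\lambda_p=0$, then $q(i)=1$ for an integer $1\le i\le p$ forces $q=1$ on $[i-1,i]$. Descending from $i=p$ gives $q(0)=1$, whereas $q(0)=\varphi(0)=1/2$. Hence $\lambda_p>0$.

\paragraph{One pass.}
For $p=1$, differentiating \eqref{eq:volterra} gives $(q^{-2})'=-2$. So $q(x)=(3-2x)^{-1/2}$, and $2-\lambda_1=1/q(0)=\sqrt3$.

\paragraph{Many passes.}
Write $\lambda=\lambda_p$ and $f=1-q$. Then $f$ is nonincreasing on $(-\infty,p]$, equals $1$ on negative arguments, and vanishes at $p$. On $[0,p]$, equation \eqref{eq:volterra} becomes
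\[
\int_{x-1}^xf(y)\,dy-f(x)=Z(x),\qquad\text{where }Z=\lambda+\frac{f^2}{1-f}.
\]
Let $F(x)=2\int_0^1(1-y)f(x-y)\,dy$. Then $F(0)=1$ and $F'=-2Z$ on $(0,p)$. Since $f$ is nonincreasing, $0\le F-f\le2Z$. In particular $0\le F(p)\le2\lambda$, and
\[
|Z-(\lambda+F^2)|\le\frac{f^3}{1-f}+(F-f)(F+f)\le5FZ.
\]
Divide by $\lambda+F^2$, integrate over $[0,p]$, and substitute $y=F(x)$. We obtain
\[
\bigg|\frac12\int_{F(p)}^1\frac{dy}{\lambda+y^2}-p\bigg|\le\frac52\int_0^1\frac{y\,dy}{\lambda+y^2}=\frac54\log\Big(1+\frac1\lambda\Big).
\]
The integral on the left differs from $\int_0^\infty dy/(\lambda+y^2)=\pi/(2\sqrt\lambda)$ by at most $3$. This proves the last claim of the lemma. That claim forces $\lambda_p\to0$ as $p\to\infty$, and hence $\lambda_p\sim\pi^2/(16p^2)$. \qed

\subsubsection{Conditioning of the regression instance}

\begin{lemma}\label{lem:cond}
Let $\eta\le c$ and $\eta^2m\ge C$. Let $V_1,V_2$ be independent uniformly random subspaces of $\R^m$ of dimension $\lceil(1/2-\eta)m\rceil$. With probability at least $0.9$, all $x\in V_1$, $y\in V_2$ and $t\in\R$ satisfy
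\[
\|x+y+\sqrt\eta\,te_1\|\ge c\eta\,(\|x\|+\|y\|+|t|).
\]
\end{lemma}

\begin{proof}
Realize $V_1$ and $V_2$ as the row spaces of the two halves $G_1,G_2$ of an $n\times m$ standard Gaussian matrix $G$. Here $n\le(1-\eta)m$. Write $e_1=f+G^\top\xi$, where $f\in\ker G$ and $\xi=(GG^\top)^{-1}Ge_1$. By rotation invariance and Lemma~\ref{lem:sing}, $\E\|\xi\|^2=\frac1m\E\tr(GG^\top)^{-1}\le2/(\eta m)$. By Markov's inequality and Lemmas~\ref{lem:proj} and~\ref{lem:sing}, with probability at least $0.9$,
\[
\|\xi\|\le\frac{10}{\sqrt{\eta m}},\qquad\|f\|^2\ge\frac\eta2,\qquad\frac{\eta\sqrt m}4\le\sigma_{\min}(G)\le\|G\|\le3\sqrt m.
\]
Then $G^\top\xi=x_0+y_0$, where $x_0\in V_1$ and $y_0\in V_2$ have norm at most $30/\sqrt\eta$. Writing $x'\in V_1$ and $y'\in V_2$ as combinations of the rows of $G_1$ and $G_2$ shows that $\|x'+y'\|\ge\frac\eta{12}\max(\|x'\|,\|y'\|)$.

Let $r=\|x+y+\sqrt\eta\,te_1\|$. Then
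\[
r^2=\eta t^2\|f\|^2+\big\|(x+\sqrt\eta\,tx_0)+(y+\sqrt\eta\,ty_0)\big\|^2.
\]
The first term gives $|t|\le\sqrt2\,r/\eta$. The second gives $\max(\|x\|,\|y\|)\le12r/\eta+30|t|$.
\end{proof}

\end{document}
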